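# A Short Proof of the Convergence Rate for Distributed Semi-Supervised Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled covariates can reduce the communication needed to fit a generalized linear model on distributed data. Tu, Liu and Mao (2024) quantified this effect by a convergence rate for their semi-supervised distributed approximate Newton (SSDANE) estimator. We give a short, self-contained proof of their theorem. It uses one exact identity for the surrogate gradient and one deviation inequality, and it involves no empirical Hessian. The argument also strengthens the theorem. The logarithmic factors and the doubly exponential term disappear, the dimension need only be of smaller order than the two relevant sample sizes, and the initial estimator need not be consistent. The same two lemmas cover an unbounded number of rounds and the averaged estimator.

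**Keywords:** Distributed Learning, Semi-supervised Learning, Generalized Linear Model, Contraction Principle

## 1. Introduction

When a sample is spread over many machines, each round of communication is costly. Approximate Newton methods keep the number of rounds small by letting a machine minimize its own loss after a linear correction based on the global gradient (Shamir et al., 2014; Jordan et al., 2019). In a generalized linear model (GLM), the curvature of the loss does not involve the labels, so unlabeled covariates can be added to the local loss. This is the idea behind the SSDANE estimator of Tu et al. (2024). Their main result, Theorem 1 of that paper, bounds its error after $T$ rounds.

To our knowledge, theirs is the only published proof of that theorem. It first shows that the surrogate loss is strongly convex near the true parameter. This takes one covering argument for the empirical Hessian and another for empirical third moments, the latter relying on a sub-Weibull concentration inequality. Two empirical gradients are then expanded separately, and the resulting quadratic recursion is iterated.

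Related analyses exist for supervised methods. Fan et al. (2023) proved linear convergence to the pooled minimizer when the local and global Hessians are uniformly close. Following that route requires a uniform law for Hessians over a parameter ball, such as those of Mei et al. (2018) or Hendrikx et al. (2020), and a separate analysis of the pooled minimizer. The result closest in form to ours is Theorem 2.1 of Luo et al. (2022), a one-step bound without logarithms for distributed Huber regression.

In this paper, we work with gradients only and measure every iterate against the true parameter. The previous iterate enters the surrogate gradient through two averages with the same mean. We cancel this mean instead of expanding the averages, so the recursion is linear. The remaining fluctuations are values of one type of centered process, which the contraction principle reduces to the case of the linear model. Curvature is then needed only for the population loss. Thus the proof dispenses with empirical strong convexity, empirical third moments, fine coverings of the parameter space, chaining, and the pooled minimizer.

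The tools themselves are known. The combination of a $1/2$-net, symmetrization and contraction in Lemma 6 follows the analysis of the EM algorithm by Balakrishnan et al. (2017, Appendix B.2 of the arXiv version); see also Dwivedi et al. (2020). Localized bounds for gradient increments of general losses are developed by Xu and Zeevi (2020). Lemma 7 is a first-order form of the classical convexity argument that Tu et al. (2024) use in their Lemma 9. Our contribution is to show that these two steps suffice for the whole theorem.

Section 2 recalls the estimator and derives the gradient identity. Section 3 states the results, Section 4 concludes, and the Appendix contains the proofs. We write $|v|_2$ for the Euclidean norm, $\mathbb S^{p-1}$ for the unit sphere, $|S|$ for the size of a set, and $\lambda_{\min},\lambda_{\max}$ for extreme eigenvalues.

## 2. Methodology

We first fix the model and the algorithms of Tu et al. (2024), and then rewrite the surrogate gradient.

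### 2.1 Semi-Supervised Surrogate Loss

The pair $(X,Y)\in\mathbb R^{p+1}$ follows a GLM with cumulant function $\psi$ and true parameter $\beta^*$:

$$\mathbb P(Y\mid X)\propto\exp\left\{\frac{YX^{\mathrm T}\beta^*-\psi(X^{\mathrm T}\beta^*)}{c(\sigma)}\right\}.\tag{1}$$

From this model we use only that $\psi$ is convex and that $\mathbb E[Y\mid X]=\psi'(X^{\mathrm T}\beta^*)$.

There are $N=mn$ i.i.d. labeled pairs. Machine $j$ holds $n$ of them, indexed by $\mathcal D_j$, and $\mathcal D=\bigcup_{j=1}^m\mathcal D_j$. Each machine in a set $\mathcal U$ also holds $n^*-n$ further independent copies of $X$ without labels. For $j\in\mathcal U$, the set $\mathcal H_j\supseteq\mathcal D_j$ indexes all $n^*$ covariates on machine $j$. Define

$$\mathcal L(\beta)=\frac1N\sum_{i\in\mathcal D}\big\{\psi(X_i^{\mathrm T}\beta)-Y_iX_i^{\mathrm T}\beta\big\},\qquad
\mathcal L_j^{\mathrm{ss}}(\beta)=\frac1{n^*}\sum_{i\in\mathcal H_j}\psi(X_i^{\mathrm T}\beta)-\frac1n\sum_{i\in\mathcal D_j}Y_iX_i^{\mathrm T}\beta .$$

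Given the previous iterate $\widehat\beta^{(t-1)}$, the surrogate loss on machine $j$ is the convex function

$$\widetilde{\mathcal L}^{(t)}_j(\beta)=\mathcal L_j^{\mathrm{ss}}(\beta)-\big\langle\nabla\mathcal L_j^{\mathrm{ss}}(\widehat\beta^{(t-1)})-\nabla\mathcal L(\widehat\beta^{(t-1)}),\,\beta\big\rangle.\tag{2}$$

SSDANE has $\mathcal U=\{1\}$ and takes $\widehat\beta^{(t)}$ to be a minimizer of $\widetilde{\mathcal L}_1^{(t)}$. SSDANE-Avg minimizes (2) for every $j\in\mathcal U$ and takes the average $\widehat\beta^{(t)}_{\mathrm{Avg}}$ as the next iterate. Our bounds hold for any choice of minimizers, and the initial estimator $\widehat\beta^{(0)}$ may depend on the data in any way.

### 2.2 An Identity for the Surrogate Gradient

For $u\in\mathbb R^p$ and an index set $S$, let

$$f_u(x)=\big\{\psi'(x^{\mathrm T}\beta^*+x^{\mathrm T}u)-\psi'(x^{\mathrm T}\beta^*)\big\}x,\qquad g(u)=\mathbb Ef_u(X),$$

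$$Z_S(u)=\frac1{|S|}\sum_{i\in S}f_u(X_i)-g(u),\qquad W_S(r)=\max_{|u|_2\le r}|Z_S(u)|_2 .$$

Write $\xi=\nabla\mathcal L(\beta^*)$ and $u_t=\widehat\beta^{(t)}-\beta^*$. When $\beta$ moves from $\beta^*$ to $\beta^*+u$, the gradient of $\mathcal L_j^{\mathrm{ss}}$ changes by $g(u)+Z_{\mathcal H_j}(u)$, and that of $\mathcal L$ changes by $g(u)+Z_{\mathcal D}(u)$. The two copies of $g(u_{t-1})$ in the gradient of (2) therefore cancel, and

$$\nabla\widetilde{\mathcal L}_j^{(t)}(\beta^*+u)=g(u)+\xi+Z_{\mathcal D}(u_{t-1})-Z_{\mathcal H_j}(u_{t-1})+Z_{\mathcal H_j}(u).\tag{3}$$

## 3. Theoretical Results

We work under the three assumptions of Tu et al. (2024). Their constants do not depend on the dimension or the sample sizes, and limits are taken as $n^*\to\infty$.

**Assumption 1** *For some $\rho>0$, the matrix $H=\mathbb E\{\psi''(X^{\mathrm T}\beta^*)XX^{\mathrm T}\}$ satisfies $\rho\le\lambda_{\min}(H)\le\lambda_{\max}(H)\le\rho^{-1}$.*

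**Assumption 2** *For some $\eta_0,C_0>0$, we have $\mathbb E\exp(\eta_0V^2)\le C_0$ whenever $V$ is $Y$, or $\psi'(X^{\mathrm T}\beta^*)$, or $X^{\mathrm T}v$ with $v\in\mathbb S^{p-1}$.*

**Assumption 3** *The function $\psi$ has three derivatives, and $|\psi''|\le c_\psi$ and $|\psi'''|\le c_\psi$ on $\mathbb R$.*

### 3.1 Convergence Rate of SSDANE

The main result concerns unlabeled data held by the master machine.

**Theorem 1** *Let Assumptions 1 to 3 hold, let $p=o(\min\{n^*,mn\})$, and let $|\widehat\beta^{(0)}-\beta^*|_2=O_{\mathbb P}(r_n)$ with $r_n=O(1)$. For each fixed $T$, the first $T$ SSDANE iterates exist with probability tending to one, and*

$$|\widehat\beta^{(T)}-\beta^*|_2=O_{\mathbb P}\left(\sqrt{\frac p{mn}}+r_n\Big(\frac p{n^*}\Big)^{T/2}\right).\tag{4}$$

To compare this with the original statement, put

$$\alpha_n=\sqrt{\frac{p\log n^*}{mn}},\qquad\delta_n=\sqrt{\frac{p\log n^*}{n^*}}.$$

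Theorem 1 of Tu et al. (2024) assumes $p=o(\min\{(n^*)^{2/3},mn\}/\log n^*)$ and $r_n=o(p^{-1/2})$, and concludes that

$$|\widehat\beta^{(T)}-\beta^*|_2=O_{\mathbb P}\Big(\alpha_n+r_n\delta_n^T+p^{-1/2}(\sqrt p\,r_n)^{2^T}\Big).\tag{5}$$

Those hypotheses imply ours, and (4) implies (5) term by term. The original theorem thus follows in full. For $T=1$, the rate (4) has the same order as the lower bound for the linear model in their Proposition 7.

**Remark 2** *The cancellation in (3) also closes a gap. The original proof obtains (5) by iterating the one-step bound $r\mapsto\alpha_n+\delta_nr+\sqrt p\,r^2$. Two iterations produce the term $\delta_n\sqrt p\,r_n^2$, which (5) does not always dominate. For example, take $p$ fixed, $r_n=\delta_n^{2/3}$, and $m$ so large that $\alpha_n\le\delta_n^3$. This term then has order $\delta_n^{7/3}$, while the rate in (5) for $T=2$ has order $\delta_n^{8/3}$. Theorem 1 shows that (5) is nevertheless correct.*

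### 3.2 Two Extensions

#### 3.2.1 An Unbounded Number of Rounds

One may wish to let $T$ grow with the sample size. The next result shows that (5) then still holds, with a constant independent of $T$.

**Theorem 3** *Let Assumptions 1 to 3 hold, let $\alpha_n,\delta_n\to0$, and let $|\widehat\beta^{(0)}-\beta^*|_2=o_{\mathbb P}(1)$. With probability tending to one, all SSDANE iterates exist and*

$$|\widehat\beta^{(T)}-\beta^*|_2\le2\alpha_n+\delta_n^T\,|\widehat\beta^{(0)}-\beta^*|_2\qquad\text{for all }T\ge1 .$$

#### 3.2.2 Unlabeled Data on Multiple Machines

Averaging (3) over machines gives the rate of SSDANE-Avg.

**Theorem 4** *In addition to the hypotheses of Theorem 1, let $\log|\mathcal U|=o(n^*)$. For each fixed $T$, the first $T$ SSDANE-Avg iterates exist with probability tending to one, and*

$$|\widehat\beta^{(T)}_{\mathrm{Avg}}-\beta^*|_2=O_{\mathbb P}\left(\sqrt{\frac p{mn}}+r_n\Big(\frac{p+\log|\mathcal U|}{n^*}\Big)^{T}+r_n\Big(\frac p{|\mathcal U|n^*}\Big)^{T/2}\right).$$

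**Remark 5** *This gives Theorem 4 of Tu et al. (2024) whenever $\log|\mathcal U|=O(p\log n^*)$. That theorem states no restriction on $|\mathcal U|$, but some restriction is necessary. Consider the Gaussian linear model with $p=1$, $X$ uniform on $\{0,1\}$, and $\widehat\beta^{(0)}=\beta^*$. If $|\mathcal U|2^{-n^*}\to\infty$, then with probability tending to one $\xi\ne0$ and some machine has only zero covariates. Its surrogate loss is $\beta\mapsto\xi\beta$, which has no minimizer.*

## 4. Concluding Remarks and Future Study

The convergence rate of SSDANE follows from identity (3), a bound on $W_S(r)$, and convexity. The unlabeled data act only by enlarging $\mathcal H_1$, which shrinks $W_{\mathcal H_1}$. Two directions lie outside the present argument. First, the contraction step needs $\psi'$ to be Lipschitz, which excludes Poisson regression, as Assumption 3 already does. Second, if the labeled and unlabeled covariates have different distributions, the cancellation in (3) leaves a bias term, and it would be useful to know how much such data can still help.

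## Appendix

Appendix A proves Theorem 1, and Appendix B proves the two extensions. For completeness, Appendix C proves the textbook inequality (6).

### Appendix A. Proofs for Section 3.1

We use symmetrization and contraction (Ledoux and Talagrand, 1991, Chapters 4 and 6) in the following form. Let $X_1,\dots,X_k$ be i.i.d., and let $\epsilon_1,\dots,\epsilon_k$ be independent uniform signs, independent of the $X_i$. Let $a_u(x)$ and $b_u(x)$ be real and continuous in $(u,x)$, with $u$ in a compact set and $\mathbb E\max_u|a_u(X_1)|<\infty$. If $|a_u|\le|b_u|$ and $|a_u-a_{u'}|\le|b_u-b_{u'}|$ pointwise for all $u,u'$, then

$$\mathbb E\exp\Big[\max_u\sum_{i=1}^k\{a_u(X_i)-\mathbb Ea_u(X_i)\}\Big]\le\mathbb E\exp\Big[2\max_u\sum_{i=1}^k\epsilon_ib_u(X_i)\Big].\tag{6}$$

**Lemma 6** *Let $C_1=8c_\psi(C_0+5)/\eta_0$. If $|S|=k$, $p\le q\le k$ and $r>0$, then*

$$\mathbb P\big\{W_S(r)>C_1r\sqrt{q/k}\big\}\le e^{-q}.$$

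**Proof** Let $\mathfrak N$ be a $1/2$-net of $\mathbb S^{p-1}$ with at most $5^p$ points (Vershynin, 2010, Lemma 5.2). Then $|y|_2\le2\max_{v\in\mathfrak N}v^{\mathrm T}y$ for every $y\in\mathbb R^p$. Put $\theta=\sqrt{q/k}\le1$ and $\lambda=\eta_0\theta/(8c_\psi r)$.

Since $\psi'$ is $c_\psi$-Lipschitz, (6) applies on the ball $|u|_2\le r$ to $a_u(x)=2\lambda v^{\mathrm T}f_u(x)$ and $b_u(x)=2\lambda c_\psi(x^{\mathrm T}v)(x^{\mathrm T}u)$. Using the net, then (6), then the net again, we get

$$\begin{aligned}
\mathbb Ee^{\lambda kW_S(r)}
&\le\sum_{v\in\mathfrak N}\mathbb E\exp\Big\{2\lambda k\max_{|u|_2\le r}v^{\mathrm T}Z_S(u)\Big\}\\
&\le\sum_{v\in\mathfrak N}\mathbb E\exp\Big\{4\lambda c_\psi r\Big|\sum_{i\in S}\epsilon_i(X_i^{\mathrm T}v)X_i\Big|_2\Big\}\\
&\le\sum_{v,w\in\mathfrak N}\Big[\mathbb E\cosh\big\{\theta\eta_0(X^{\mathrm T}v)(X^{\mathrm T}w)\big\}\Big]^k .
\end{aligned}$$

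The power series of $\cosh$ gives $\cosh(\theta z)\le1+\theta^2e^{|z|}$. Also $\mathbb E\exp\{\eta_0|X^{\mathrm T}v||X^{\mathrm T}w|\}\le C_0$, by $|ab|\le(a^2+b^2)/2$, the Cauchy–Schwarz inequality and Assumption 2. The last sum is therefore at most $25^p(1+C_0\theta^2)^k\le e^{(C_0+4)q}$. Since $\lambda k\cdot C_1r\theta=(C_0+5)q$, Markov's inequality finishes the proof. ■

Taking $q$ to be a large constant multiple of $p$ shows that, for deterministic radii $r$ and $p=o(|S|)$,

$$W_S(r)=O_{\mathbb P}\big(r\sqrt{p/|S|}\big).\tag{7}$$

The other two terms of (3) need only moments. The vector $\xi$ is an average of $N$ independent centered vectors $\{\psi'(X_i^{\mathrm T}\beta^*)-Y_i\}X_i$. Their coordinates have bounded variances by the Cauchy–Schwarz inequality and Assumption 2, so

$$\mathbb E|\xi|_2^2=O(p/N).\tag{8}$$

Next, $|z|^3\le e^{z^2}$ gives $\mathbb E|X^{\mathrm T}v|^3\le C_0\eta_0^{-3/2}$ for unit $v$. With $C_2=c_\psi C_0\eta_0^{-3/2}$, Taylor's formula and Hölder's inequality yield

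$$|g(u)-Hu|_2\le\frac{c_\psi}2\sup_{v\in\mathbb S^{p-1}}\mathbb E\big\{(X^{\mathrm T}u)^2|X^{\mathrm T}v|\big\}\le C_2|u|_2^2.\tag{9}$$

**Lemma 7** *Suppose that $|u_{t-1}|_2\le r$, that $0<s\le\rho/(2C_2)$, and that*

$$|\xi|_2+W_{\mathcal D}(r)+W_{\mathcal H_j}(r)+W_{\mathcal H_j}(s)<\rho s/2.\tag{10}$$

*Then $\widetilde{\mathcal L}_j^{(t)}$ attains its minimum, and every minimizer lies within distance $s$ of $\beta^*$.*

**Proof** Let $|u|_2=s$. Assumption 1 and (9) give $u^{\mathrm T}g(u)\ge\rho s^2-C_2s^3\ge\rho s^2/2$. Hence $u^{\mathrm T}\nabla\widetilde{\mathcal L}_j^{(t)}(\beta^*+u)>0$ by (3) and (10). By convexity, the loss is strictly increasing beyond distance $s$ along every ray from $\beta^*$. Its global minimizers are therefore exactly its minimizers over the compact ball of radius $s$ about $\beta^*$. ■

**Proof of Theorem 1** Suppose that $|u_{t-1}|_2=O_{\mathbb P}(a)$ for a bounded deterministic sequence $a>0$. We show that $|u_t|_2=O_{\mathbb P}(b)$, where

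$$b=\sqrt{p/N}+a\sqrt{p/n^*}\to0 .$$

Fix $\varepsilon>0$. Each of the following three statements holds with probability at least $1-\varepsilon$ for large $n^*$.

1. For a suitable constant $K$ and $r=Ka$, we have $|u_{t-1}|_2\le r$.
2. For a suitable constant $K'$ and $s=K'b$, the first three terms of (10) sum to at most $\rho s/4$. Indeed, their sum is $O_{\mathbb P}(b)$ by (7) and (8), since $r$ is bounded.
3. We have $W_{\mathcal H_1}(s)<\rho s/4$, because $W_{\mathcal H_1}(s)=o_{\mathbb P}(s)$ by (7).

Since $s\to0$, Lemma 7 shows that $u_t$ exists and $|u_t|_2\le K'b$ with probability at least $1-3\varepsilon$ for large $n^*$. This proves the claim. Starting from $a=r_n$, $T$ applications of the map $a\mapsto b$ give at most $2\sqrt{p/N}+r_n(p/n^*)^{T/2}$ once $p/n^*\le1/4$, which is (4). ■

### Appendix B. Proofs for Section 3.2

**Proof of Theorem 3** We first make Lemma 6 uniform in the radius. Let $S$ be $\mathcal H_1$ or $\mathcal D$, and put

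$$k=|S|,\qquad\Delta_S=\sup_{0<r\le1}\frac{W_S(r)}r,\qquad J=\lceil2\log_2n^*\rceil,\qquad r_*=2^{-J}.$$

A radius in $[r_*,1]$ can be rounded up to one of $1,2^{-1},\dots,2^{-J}$ at the cost of a factor of two. For $0<r\le r_*$ and $|w|_2\le1$, both $f_{rw}(x)/r$ and $f_{r_*w}(x)/r_*$ lie within $c_\psi r_*|x|_2^3/2$ of $\psi''(x^{\mathrm T}\beta^*)xx^{\mathrm T}w$. Therefore

$$\Delta_S\le2\max_{0\le l\le J}2^lW_S(2^{-l})+c_\psi r_*\Big(\frac1k\sum_{i\in S}|X_i|_2^3+\mathbb E|X|_2^3\Big).$$

Apply Lemma 6 with $q=p+2\log(J+1)$, which is $o(p\log n^*)$ and hence eventually at most $k$. Outside an event of probability at most $1/(J+1)$, the first term is at most $2C_1\sqrt{q/k}=o(\alpha_n+\delta_n)$. Since $\mathbb E|X|_2^3=O(p^{3/2})$, Markov's inequality shows that the second term is $O_{\mathbb P}(p^{3/2}/(n^*)^2)=o_{\mathbb P}(\delta_n)$. Together with (8), this shows that with probability tending to one,

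$$|u_0|_2\le1,\qquad|\xi|_2\le\rho\alpha_n/8,\qquad\Delta_{\mathcal H_1}+\Delta_{\mathcal D}\le\rho(\alpha_n+\delta_n)/8 .$$

Work on this event, with $n^*$ so large that $\alpha_n+\delta_n\le\min\{1/2,\rho/(2C_2)\}$. Suppose that $r=|u_{t-1}|_2\le1$, and take $s=\alpha_n+\delta_nr$. The left side of (10) is at most

$$\frac\rho8\big\{\alpha_n+(\alpha_n+\delta_n)(r+s)\big\}\le\frac\rho8(2\alpha_n+\delta_nr+s)\le\frac{3\rho s}8 .$$

Lemma 7 gives $|u_t|_2\le\alpha_n+\delta_n|u_{t-1}|_2\le1$. The theorem follows by induction, since $\delta_n\le1/2$. ■

**Proof of Theorem 4** Let $u_t$ now denote the error of the averaged iterate, and let $u_{t,j}$ be the error of the minimizer on machine $j$. Put $\gamma=\{(p+\log|\mathcal U|)/n^*\}^{1/2}\to0$. Take $q$ in Lemma 6 to be a large constant multiple of $p+\log|\mathcal U|$. A union bound then gives $\max_{j\in\mathcal U}W_{\mathcal H_j}(r)=O_{\mathbb P}(r\gamma)$ for deterministic $r$.

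Suppose that $|u_{t-1}|_2=O_{\mathbb P}(a)$ with $a$ bounded, and let $b=\sqrt{p/N}+a\gamma$. With this maximum in place of $W_{\mathcal H_1}$, the proof of Theorem 1 shows that all local minimizers exist with probability tending to one, and that $\max_j|u_{t,j}|_2=O_{\mathbb P}(b)$. Consequently $\max_j|Z_{\mathcal H_j}(u_{t,j})|_2=O_{\mathbb P}(b\gamma)$.

The gradient (3) vanishes at $u=u_{t,j}$. Averaging over $j$ and writing $\mathcal H_{\mathcal U}=\bigcup_{j\in\mathcal U}\mathcal H_j$, we obtain

$$Hu_t=Z_{\mathcal H_{\mathcal U}}(u_{t-1})-Z_{\mathcal D}(u_{t-1})-\xi-\frac1{|\mathcal U|}\sum_{j\in\mathcal U}\big\{Z_{\mathcal H_j}(u_{t,j})+g(u_{t,j})-Hu_{t,j}\big\}.$$

By (9), the last average has norm $O_{\mathbb P}(b\gamma+b^2)=O_{\mathbb P}(\sqrt{p/N}+a\gamma^2)$. Bounding the other terms by (7) and (8), and using Assumption 1, we get

$$|u_t|_2=O_{\mathbb P}\left(\sqrt{\frac pN}+a\Big\{\gamma^2+\sqrt{\frac p{|\mathcal U|n^*}}\Big\}\right).$$

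Iterating $T$ times from $a=r_n$, and using $(x+y)^T\le2^T(x^T+y^T)$ for $x,y\ge0$, completes the proof. ■

### Appendix C. Symmetrization and Contraction

**Proof of (6)** This is the standard argument, specialized to the exponential function. Let $X_i'$ be independent copies of the $X_i$. By Jensen's inequality and symmetry, the left side of (6) is at most

$$\mathbb E\exp\Big[\max_u\sum_i\epsilon_i\{a_u(X_i)-a_u(X_i')\}\Big]\le\mathbb E\exp\Big[2\max_u\sum_i\epsilon_ia_u(X_i)\Big],$$

where the displayed step splits the maximum and applies the Cauchy–Schwarz inequality.

We now replace $a_u(X_i)$ by $b_u(X_i)$ one index at a time. Condition on the sample and on all signs except $\epsilon_i$. Let $h(u)$ be the sum of the other terms in the exponent, and put $A(u)=2a_u(X_i)$ and $B(u)=2b_u(X_i)$. With $x_\pm=\max(h\pm A)$ and $y_\pm=\max(h\pm B)$, it suffices to show that $e^{x_+}+e^{x_-}\le e^{y_+}+e^{y_-}$. The hypotheses give

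$$\max\{x_+,x_-\}=\max(h+|A|)\le\max(h+|B|)=\max\{y_+,y_-\}=:M,$$

$$x_++x_-=\max_{u,u'}\big\{h(u)+h(u')+|A(u)-A(u')|\big\}\le y_++y_- .$$

Expanding $(e^M-e^{x_+})(e^M-e^{x_-})\ge0$, we conclude that

$$e^{x_+}+e^{x_-}\le e^M+e^{x_++x_--M}\le e^M+e^{y_++y_--M}=e^{y_+}+e^{y_-}.\qquad■$$
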